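# A single inequality for the oracle property of adaptive group penalties in pooled nested case–control studies

Claude

*Autonomous unpublished manuscript*

## Summary

When nested case–control (NCC) samples from several cohorts are analyzed together, a risk factor may have no effect, a common effect, or effects that vary by cohort. Liu *and others* (2013) introduced two penalized partial likelihood estimators for this problem, the adaptive group lasso (agLASSO) and its composite version (cagLASSO). They showed that both are root-$n$ consistent, selection consistent, and asymptotically normal with the oracle covariance. In this article, we give one short proof of all six statements. The setting is theirs: the numbers of covariates and cohorts are fixed, the Goldstein–Langholz regularity conditions hold, and the penalty levels are $o_p(n^{-1/2})$ on the non-zero groups and, for selection and normality, of larger order than $n^{-1/2}$ on the zero groups. First, we derive an elementary inequality between the estimator and any point of the true model. Second, we evaluate it at three points, each of which gives one conclusion. The proof uses no argmin limit theorem, no derivative or subgradient of the penalty, and no auxiliary estimator, and overlapping groups need no separate treatment.

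*Keywords*: Adaptive group lasso; Convexity; Cox's proportional hazards model; Nested case–control sampling; Oracle property; Overlapping groups; Pooled studies.

## 1. Introduction

A single cohort seldom yields enough cases of a rare disease, so investigators often combine NCC samples (Thomas, 1977) from several cohorts. The combined analysis must decide which covariates matter and whether their effects are shared. Group penalties make both decisions during estimation. Their usual justification is the oracle property (Fan and Li, 2001): in large samples, the fit behaves as though the right model had been known.

This article is motivated by Theorems 2.1 and 2.2 of Liu *and others* (2013), which establish that property for two estimators in the Cox model. The agLASSO estimator penalizes the cohort-specific effects of each covariate as one group, following Wang and Leng (2008). The cagLASSO estimator adds a second, nested group for the departures from the average effect, following Zhao *and others* (2009).

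Existing proofs of such results mainly take three routes. The first shows that the criterion on a large sphere exceeds its value at the true parameter, and then examines the stationarity equations once for sparsity and once for normality (Fan and Li, 2001; Wang and Leng, 2008). The second finds the limit of the rescaled criterion, invokes an argmin theorem (Geyer, 1994; Knight and Fu, 2000), and adds a Karush–Kuhn–Tucker (KKT) argument for the exact zeros (Zou, 2006; Nardi and Rinaldo, 2008; Poignard, 2016). It remains in current use; see Theorem B.36 of arXiv:2612.36738. The third solves the problem within the true model and verifies that this solution is globally optimal (Bach, 2008; Bradic *and others*, 2011; see Jenatton *and others*, 2011, for overlapping groups).

In this article, we obtain all the conclusions, under the original assumptions, from one inequality. It compares the estimator with an arbitrary point of the true model. Taking that point to be the true parameter gives the rate. Taking it to be the estimator with its null coordinates deleted gives the exact zeros. Shifting the latter point by the score gives the limiting distribution.

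The ingredients have earlier sources. The first-order optimality inequality from which we start underlies the prediction bounds of Koltchinskii *and others* (2011) and van de Geer (2014), and is the "two point inequality" of van de Geer (2016). Splitting a penalty by the triangle inequality is standard (Negahban *and others*, 2012). Comparing an estimate with its truncation goes back at least to Fan and Li (2001), and using convexity to avoid a preliminary consistency proof is the idea of Hjort and Pollard (1993). Our contribution is to combine these so that the whole theorem follows by substitution.

Section 2 defines the estimators and states the theorems. Section 3 compares the argument with earlier ones and notes its limits. The Appendix contains the complete proof.

## 2. Penalized estimators for pooled NCC studies

Suppose that $K$ cohorts have sizes $N_1,\ldots,N_K$. In cohort $k$, the hazard given a $p$-vector of covariates is $\lambda_{0k}(t)\exp\{\beta_{\bullet k}'Z(t)\}$ (Cox, 1972). A case $i$ failing at time $T_{ki}$ is matched to $m$ controls drawn from those then at risk, and $R_{ki}$ denotes the case together with its controls. The pooled log partial likelihood is $l_n=\sum_{k}l_k$, where $n$ is the size of the pooled NCC sample and

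$$
l_k(\beta_{\bullet k})=\sum_{\text{cases } i}\Big[\beta_{\bullet k}'Z_{ki}(T_{ki})-\log\sum_{j\in R_{ki}}\exp\{\beta_{\bullet k}'Z_{kj}(T_{ki})\}\Big].
\tag{2.1}
$$

Each summand is the logarithm of a multinomial logit probability, so $l_n$ is smooth, concave, and non-positive. We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm. A tilde marks the unpenalized maximizer of $l_n$.

### 2.1 *Selecting important variables*

Let $\beta_{j\bullet}$ collect the $K$ effects of covariate $j$, and stack these vectors into $\beta$. Given a tuning parameter $\lambda\ge0$, the agLASSO estimator $\hat\beta$ minimizes

$$
-l_n(\beta)+n\sum_{j=1}^p\lambda_j\|\beta_{j\bullet}\|,\qquad \lambda_j=\lambda/\|\tilde\beta_{j\bullet}\|.
\tag{2.2}
$$

### 2.2 *Selecting heterogeneous effects*

For $K\ge2$, write $\beta_{j\bullet}=\bar\alpha_j1_K+C\alpha_{j\bullet}$, where $C$ is a $K\times(K-1)$ matrix of full column rank whose columns sum to zero. Then $\bar\alpha_j$ is the average effect and $\alpha_{j\bullet}$ measures heterogeneity. Stacking these parameters into $\alpha$ gives $\beta=M\alpha$ for a fixed invertible matrix $M$. The cagLASSO estimator $\hat\alpha$ minimizes

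$$
-l_n(\alpha)+n\sum_{j=1}^p\big\{\lambda_{1j}\|(\bar\alpha_j,\alpha_{j\bullet}')\|+\lambda_{2j}\|\alpha_{j\bullet}\|\big\},
\tag{2.3}
$$

where $\lambda_{1j}=\lambda/\|(\tilde{\bar\alpha}_j,\tilde\alpha_{j\bullet}')\|$ and $\lambda_{2j}=\lambda/\|\tilde\alpha_{j\bullet}\|$.

### 2.3 *Large-sample properties*

By the *regularity conditions* we mean that $p$, $K$, and $m$ are fixed, the cohorts are independent, $N_k/n\to_p\rho_k\in(0,\infty)$, and each cohort satisfies Conditions 1–6 of Goldstein and Langholz (1992). Proportional growth of the cohorts is implicit in the positive-definite pooled information of Liu *and others* (2013).

We use only the following part of the unpenalized theory (Goldstein and Langholz, 1992; see also Borgan *and others*, 1995). For each cohort, with true coefficient $\beta_{0\bullet k}$, there is a positive-definite matrix $\Gamma_k$ such that

- $N_k^{-1/2}\nabla l_k(\beta_{0\bullet k})\to_d N(0,\Gamma_k)$;
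- $-N_k^{-1}\nabla^2l_k(\beta^*)\to_p\Gamma_k$ for any random sequence $\beta^*\to_p\beta_{0\bullet k}$;
- $\tilde\beta_{\bullet k}$ exists with probability tending to one, and $N_k^{1/2}(\tilde\beta_{\bullet k}-\beta_{0\bullet k})\to_dN(0,\Gamma_k^{-1})$.

Let $I(\beta_0)$ be the matrix with diagonal blocks $\rho_k\Gamma_k$, reordered to match $\beta$, and let $I(\alpha_0)=M'I(\beta_0)M$. Let $\theta$ stand for either $\beta$ or $\alpha$, and put $U=n^{-1}\nabla l_n$ and $H=-n^{-1}\nabla^2l_n$. Independence and the chain rule turn the first two facts into

$$
\sqrt n\,U(\theta_0)\to_dN\{0,I(\theta_0)\},\qquad
\sup_{\|\theta-\theta_0\|\le n^{-1/4}}\|H(\theta)-I(\theta_0)\|\to_p0.
\tag{2.4}
$$

For the second limit, take $\beta^*$ at a point where the supremum is attained.

The third fact shows that, with probability tending to one, the denominators in (2.2) and (2.3) exist and are non-zero. We work on this event. Minimizers then exist, because $-l_n\ge0$ and each penalty is a norm when $\lambda>0$, while $\lambda=0$ gives $\tilde\theta$. The theorems hold for any measurable choice of minimizer.

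For the agLASSO, order the covariates so that $\beta_{0j\bullet}\ne0$ exactly when $j\le p_1$. Let $\beta_b$ contain the $\beta_{j\bullet}$ with $j>p_1$, and let $\beta_a$ contain the other coordinates. Define $a_n=\max_{j\le p_1}\lambda_j$ and $b_n=\min_{j>p_1}\lambda_j$. In either parameterization, $I_a$ denotes the principal submatrix of $I$ on the $a$-coordinates.

**Theorem 2.1** Assume the regularity conditions and $\sqrt n\,a_n\to_p0$. The minimizer of (2.2) has the following properties:

(a. Estimation consistency) $\hat\beta-\beta_0=O_p(n^{-1/2})$;

(b. Selection consistency) if also $\sqrt n\,b_n\to_p\infty$, then $P(\hat\beta_b=0)\to1$;

(c. Oracle property) if also $\sqrt n\,b_n\to_p\infty$, then $\sqrt n(\hat\beta_a-\beta_{0a})\to_dN\{0,I_a^{-1}(\beta_0)\}$.

For the cagLASSO, let the first $p_1$ covariates have $\alpha_{0j\bullet}\ne0$, let the next $p_2$ have $\alpha_{0j\bullet}=0$ and $\bar\alpha_{0j}\neq0$, and let the rest have no effect. Let $\alpha_b$ contain the $\alpha_{j\bullet}$ with $j>p_1$ and the $\bar\alpha_j$ with $j>p_1+p_2$, and let $\alpha_a$ contain the other coordinates. Define

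$$
a_n=\max\Big\{\max_{j\le p_1+p_2}\lambda_{1j},\ \max_{j\le p_1}\lambda_{2j}\Big\},\qquad
b_n=\min\Big\{\min_{j>p_1+p_2}\lambda_{1j},\ \min_{j>p_1}\lambda_{2j}\Big\}.
\tag{2.5}
$$

**Theorem 2.2** Assume the regularity conditions and $\sqrt n\,a_n\to_p0$. The minimizer of (2.3) has the following properties:

(a. Estimation consistency) $\hat\alpha-\alpha_0=O_p(n^{-1/2})$;

(b. Selection consistency) if also $\sqrt n\,b_n\to_p\infty$, then $P(\hat\alpha_b=0)\to1$;

(c. Oracle property) if also $\sqrt n\,b_n\to_p\infty$, then $\sqrt n(\hat\alpha_a-\alpha_{0a})\to_dN\{0,I_a^{-1}(\alpha_0)\}$.

An empty maximum is zero. If there are no $b$-coordinates, conditions and terms involving $b_n$ are omitted. Part (a) implies that every non-zero group is retained with probability tending to one, so (a) and (b) together give exact recovery of the groups.

In Liu *and others* (2013), the last range in (2.5) is printed as $j>p_2$, which appears to be a misprint for $j>p_1$. Appendix A.3 shows that the printed version also follows whenever its $b_n$ is defined.

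## 3. Discussion

In this article, we reduce both theorems to one inequality, one identity for the score, and three substitutions. The saving over each route of Section 1 can be stated concretely. Compared with the first, there is no sphere argument and the penalty is never differentiated, so the estimated groups need not first be shown to be non-zero. Compared with the second, there is no limiting criterion, argmin theorem, or KKT step. Part (a) also needs no extra argument, although it assumes nothing about $b_n$ and the rescaled criterion may then have no limit. Compared with the third, there is no restricted estimator to analyze and no optimality certificate to construct. We have not seen the online supplement of Liu *and others* (2013), so these comparisons concern the general arguments, including that of Wang and Leng (2008), whose formulation they adopt.

The saving is greatest for the cagLASSO. A heterogeneity coefficient can lie in two non-zero groups, in two zero groups, or in one of each, and its KKT condition differs across these cases. Lemma A.1 does not distinguish them. Indeed, Appendices A.1 and A.2 apply unchanged to any fixed family of groups, any finite non-negative random penalty levels, and any concave, twice continuously differentiable $l_n$ satisfying (2.4) with $I(\theta_0)$ positive-definite, provided that a minimizer exists.

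The limits of the original theorems remain. The dimension and the true parameter are fixed, and we do not show that a tuning parameter chosen by BIC meets the rate conditions.

## Appendix

### A.1 *The inequality*

After division by $n$, both criteria have the form

$$
-n^{-1}l_n(\theta)+J(\theta),\qquad J(\theta)=\sum_g\lambda_g\|\theta_g\|,
$$

where $g$ runs over $G$ groups of coordinates, with $G=p$ in (2.2) and $G=2p$ in (2.3). Call a group *null* if $\theta_{0g}=0$ and *active* otherwise. In both theorems, the $b$-coordinates are the union of the null groups, $a_n$ is the largest active $\lambda_g$, and $b_n$ is the smallest null $\lambda_g$. Write $\hat U=U(\hat\theta)$ and $\epsilon_n=Ga_n$.

**Lemma A.1** For every $\theta$ with $\theta_b=0$,

$$
b_n\|\hat\theta_b\|\le\hat U'(\hat\theta-\theta)+\epsilon_n\|\hat\theta-\theta\|.
\tag{A.1}
$$

*Proof.* Let $\theta_t=\hat\theta+t(\theta-\hat\theta)$ for $0<t\le1$. Since $\hat\theta$ is a minimizer and $J$ is convex,

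$$
n^{-1}\{l_n(\theta_t)-l_n(\hat\theta)\}\le J(\theta_t)-J(\hat\theta)\le t\{J(\theta)-J(\hat\theta)\}.
$$

Dividing by $t$ and letting $t\downarrow0$ gives $J(\hat\theta)-J(\theta)\le\hat U'(\hat\theta-\theta)$. The null groups cover the $b$-coordinates and $\theta$ vanishes on them, so they contribute at least $b_n\|\hat\theta_b\|$ to $J(\hat\theta)-J(\theta)$. Each active group contributes at least $-a_n\|\hat\theta-\theta\|$, by the triangle inequality. ∎

The lemma is deterministic, so $\theta$ may depend on the data.

### A.2 *Proof of Theorems 2.1 and 2.2*

By assumption, $\epsilon_n=o_p(n^{-1/2})$. With $h=\hat\theta-\theta_0$, the fundamental theorem of calculus gives

$$
\hat U=U(\theta_0)-\bar Hh,\qquad\bar H=\int_0^1H(\theta_0+th)\,dt.
\tag{A.2}
$$

**(a) Take $\theta=\theta_0$.** The left side of (A.1) is non-negative, so (A.2) yields

$$
h'\bar Hh\le\{\|U(\theta_0)\|+\epsilon_n\}\|h\|.
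$$

Let $2c>0$ be the smallest eigenvalue of $I(\theta_0)$. By (2.4), with probability tending to one, $H$ has all eigenvalues at least $c$ within distance $n^{-1/4}$ of $\theta_0$. By concavity, it is positive-semidefinite everywhere. Keeping only the part of the integral with $t\|h\|\le n^{-1/4}$ therefore gives $h'\bar Hh\ge c\|h\|\min(\|h\|,n^{-1/4})$. Hence

$$
c\min(\|h\|,n^{-1/4})\le\|U(\theta_0)\|+\epsilon_n=O_p(n^{-1/2}).
$$

With probability tending to one, the right side is below $cn^{-1/4}$, so the minimum is $\|h\|$. This proves (a). It then follows from (2.4) and (A.2) that $\bar H\to_pI(\theta_0)$ and $\hat U=O_p(n^{-1/2})$.

**(b) Take $\theta_a=\hat\theta_a$ and $\theta_b=0$.** Then (A.1) gives

$$
b_n\|\hat\theta_b\|\le(\|\hat U\|+\epsilon_n)\|\hat\theta_b\|.
$$

Since $\sqrt n\,b_n\to_p\infty$, we have $b_n>\|\hat U\|+\epsilon_n$ with probability tending to one. This forces $\hat\theta_b=0$.

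**(c) Take $\theta_a=\hat\theta_a+\hat U_a$ and $\theta_b=0$.** On the event $\hat\theta_b=0$, (A.1) reads $0\le-\|\hat U_a\|^2+\epsilon_n\|\hat U_a\|$, so $\|\hat U_a\|\le\epsilon_n$. On the same event $h_b=0$, and the $a$-rows of (A.2) give

$$
\bar H_{aa}\sqrt n\,h_a=\sqrt n\,U_a(\theta_0)+o_p(1).
$$

Here $\bar H_{aa}\to_pI_a(\theta_0)$, which is positive-definite, and the right side converges in distribution to $N\{0,I_a(\theta_0)\}$. Slutsky's theorem gives $\sqrt n\,h_a\to_dN\{0,I_a^{-1}(\theta_0)\}$. ∎

### A.3 *The printed definition of $b_n$*

This subsection is needed only to match the printed statement of Theorem 2.2. For a null group,

$$
\sqrt n\,\lambda_g=n\lambda/\|\sqrt n\,\tilde\theta_g\|,
$$

and the denominator converges in distribution to an almost surely positive variable. Thus $\sqrt n\,\lambda_g\to_p\infty$ if and only if $n\lambda\to_p\infty$. If this holds for one null group, it therefore holds for all of them.

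Let $b_n^\dagger$ be the minimum in (2.5) with $j>p_2$ in place of $j>p_1$. Suppose that it ranges over at least one group, that $\sqrt n\,a_n\to_p0$, and that $\sqrt n\,b_n^\dagger\to_p\infty$. None of its groups is active, since otherwise $b_n^\dagger\le a_n$. It therefore includes a null group, so $\sqrt n\,b_n\to_p\infty$ and Theorem 2.2 applies.

The range of $b_n^\dagger$ is empty only when $p_2=p$. In that case some condition on the $\lambda_{2j}$, such as the one supplied by (2.5), is necessary, because $\lambda=0$ violates (b).

## References

arXiv:2612.36738 (2026). Sparse von Mises circular–linear regression using the circular LASSO and circular γ-OMP algorithms. Preprint.

Bach, F. R. (2008). Consistency of the group lasso and multiple kernel learning. *Journal of Machine Learning Research* **9**, 1179–1225.

Borgan, Ø., Goldstein, L. and Langholz, B. (1995). Methods for the analysis of sampled cohort data in the Cox proportional hazards model. *Annals of Statistics* **23**, 1749–1778.

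Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *Journal of the Royal Statistical Society Series B* **73**, 325–349.

Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society Series B* **34**, 187–220.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics* **22**, 1993–2010.

Goldstein, L. and Langholz, B. (1992). Asymptotic theory for nested case-control sampling in the Cox regression model. *Annals of Statistics* **20**, 1903–1928.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, available as arXiv:1107.3806.

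Jenatton, R., Audibert, J.-Y. and Bach, F. (2011). Structured variable selection with sparsity-inducing norms. *Journal of Machine Learning Research* **12**, 2777–2824.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Annals of Statistics* **28**, 1356–1378.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics* **39**, 2302–2329.

Liu, M., Lu, W., Krogh, V., Hallmans, G., Clendenen, T. V. and Zeleniuch-Jacquotte, A. (2013). Estimation and selection of complex covariate effects in pooled nested case–control studies with heterogeneity. *Biostatistics* **14**, 682–694.

Nardi, Y. and Rinaldo, A. (2008). On the asymptotic properties of the group lasso estimator for linear models. *Electronic Journal of Statistics* **2**, 605–633.

Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* **27**, 538–557.

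Poignard, B. (2016). Asymptotic theory of the sparse group LASSO. arXiv:1611.06034.

Thomas, D. C. (1977). Addendum to "Methods of cohort analysis: appraisal by application to asbestos mining" by F. D. K. Liddell, J. C. McDonald and D. C. Thomas. *Journal of the Royal Statistical Society Series A* **140**, 469–491.

van de Geer, S. (2014). Weakly decomposable regularization penalties and structured sparsity. *Scandinavian Journal of Statistics* **41**, 72–86.

van de Geer, S. (2016). *Estimation and Testing Under Sparsity*. Lecture Notes in Mathematics 2159. Cham: Springer.

Wang, H. and Leng, C. (2008). A note on adaptive group lasso. *Computational Statistics & Data Analysis* **52**, 5277–5286.

Zhao, P., Rocha, G. and Yu, B. (2009). The composite absolute penalties family for grouped and hierarchical variable selection. *Annals of Statistics* **37**, 3468–3497.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.
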